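# Self-reporting and screening: An elementary proof of the nonparametric rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider failure times that are self-reported, discovered at a screening, or still in the future when the screening takes place. For such data, Yefenof, Goldberg, Wiler, Mandelbaum and Ritov proposed a nonparametric estimator of the failure-time distribution, with pointwise rate $n^{\beta/(2\beta+1)}$. We give a short proof of this rate from an algebraic inequality and second moments of sums of independent variables. It uses no martingale, empirical-process bound or functional delta method. We also prove the kernel bounds that the original argument quotes. The rate holds at every point for Sobolev classes based on $L^\infty$, and at almost every point for those based on $L^2$. We show that the exceptional set in the second case cannot, in general, be removed by any estimator.

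## 1. Introduction

Our subject is the estimation of a distribution from a mixture of exact, right-censored and left-censored observations. The guiding example is a patient waiting in an emergency department. The patient may be served, may leave and report it, or may leave silently and be found absent when called. The target is the distribution function $F$ of the time that a patient is willing to wait.

Yefenof et al. (2018) estimate $F$ by combining two kernel density estimators with a Nelson–Aalen-type sum. Their main nonparametric result, Theorem 2, states that the error at a point is $O_p(n^{-\beta/(2\beta+1)})$, where $\beta$ is the smoothness of the two densities. Their proof quotes the rate of the kernel estimators, treats the sum by the functional delta method, and passes five estimation errors through sums, products and reciprocals. Their parametric theorem is a separate application of M-estimation theory and is not considered here.

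We prove the rate, for the same estimator, by elementary means. One inequality separates the kernel errors from the error of the sum. The sum involves the empirical at-risk function only at the observations, so it suffices to bound the *average* error of that function over the sample. After conditioning on one observation, this is a binomial second moment. Appendices A.1–A.3 replace the whole of the original proof, including its lemmas and the survival theory that it cites.

The remaining two appendices concern the kernel rate, which the original proof takes as given at every point for densities in a Sobolev class. This is correct for classes based on $L^\infty$. For classes based on $L^2$, the results in the reference used there (Tsybakov, 2009) concern integrated error, and the theorem is false if it is required at every point. In that case we prove it at almost every point and give a counterexample to the stronger assertion.

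## 2. Brief Literature Review

The model and the estimator are those of Yefenof et al. (2018); our comparisons refer to that preprint. For a constant reporting probability, Patilea and Rolin (2006) had constructed a product-limit estimator.

In the form used below, the model is a survival–sacrifice model (Kodell et al., 1982; van der Laan et al., 1997; Gomes et al., 2019). Factoring the target into a survival function and a conditional probability is a standard device in that literature. Eaton et al. (2022) and Lu et al. (2026) use the same factorization in related designs, with a product-limit estimator for one factor and a kernel ratio for the other.

The root-$n$ rate of the Nelson–Aalen estimator is classical. It is usually obtained from weak convergence of empirical processes (Breslow and Crowley, 1974; Kosorok, 2008) or from counting-process martingales (Aalen, 1978). The closest argument to ours is that of Földes and Rejtő (1981), also used by Chen (2019). It compares the estimator with an average of independent terms and controls the difference by a uniform bound on the empirical distribution function. We keep the comparison and dispense with the uniform bound. The conditioning step that replaces it is familiar from the theory of rank statistics (Hájek and Šidák, 1967).

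That $L^2$-Sobolev smoothness gives a slower minimax rate at a fixed point is known in density estimation; see Butucea (2001). Our counterexample combines Le Cam's two-point method with Baire's theorem. The averaged form of pointwise smoothness in Appendix A.4 goes back to Calderón and Zygmund (1961).

## 3. The Model

Let $T$ be the patience time and $W$ the waiting time. They are nonnegative, with distribution functions $F,G$, survival functions $\overline F,\overline G$ and densities $f,g$. Let $Y$ indicate that the patient would report on leaving, and put $q(t)=pr(Y=1\mid T=t)$. The pair $(Y,T)$ is independent of $W$. For each patient we record a category $\mathcal C$ and a time $U$:

- $\mathcal C=1$ (served): $W\le T$, and $U=W$.
- $\mathcal C=2$ (reported departure): $T<W$ and $Y=1$, and $U=T$.
- $\mathcal C=3$ (silent departure): $T<W$ and $Y=0$, and $U=W$.

The data are $n$ independent copies $(U_i,\mathcal C_i)$ of $(U,\mathcal C)$. Write $p_j=pr(\mathcal C=j)$, and let $h_j$ be the sub-density of $U$ on $\{\mathcal C=j\}$. Define
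$$
H(t)=pr(U\ge t),\qquad S(t)=1-\int_0^t q(s)f(s)\,ds .
$$

**Lemma 1.** *We have $S\ge\overline F$ and*
$$
H=S\,\overline G,\qquad h_1=g\overline F,\qquad h_1+h_3=gS,\qquad h_2=qf\,\overline G .
$$

The proof is in Appendix A.1. We always use these versions of the sub-densities.

## 4. Nonparametric estimation

We work on a segment $[0,\tau]$ under the following conditions, all of which are assumed by Yefenof et al. (2018).

**(A1)** $\overline F(\tau)\overline G(\tau)>0$, the density $g$ is positive on $(0,\infty)$, and $p_1,p_3>0$.

Put $D=-\log S$. By Lemma 1, at each $t\in[0,\tau]$ with $g(t)>0$,
$$
\overline F(t)=e^{-D(t)}\rho(t),\qquad \rho(t)\equiv\frac{h_1(t)}{h_1(t)+h_3(t)} . \tag{1}
$$

The estimator of $D(t)$ is
$$
\widehat D_n(t)=\frac1n\sum_{i=1}^n\frac{1\{\mathcal C_i=2,\ U_i\le t\}}{\widehat H_n(U_i)},
\qquad
\widehat H_n(s)=\frac1n\sum_{k=1}^n1\{U_k\ge s\}.
$$

**Lemma 2.** *Under (A1), $\widehat D_n(t)-D(t)=O_p(n^{-1/2})$ for every $t\in[0,\tau]$.*

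The proof is in Appendix A.2.

For $j=1,3$, let $n_j$ be the number of observations in category $j$, and let $\widehat r_j$ estimate the conditional density $r_j=h_j/p_j$. Put $\widehat p_j=n_j/n$ and $\widehat h_j=\widehat p_j\widehat r_j$. The estimator of Yefenof et al. (2018, equation (5)) is
$$
\widehat F_n(t)=\frac{\widehat h_3(t)+\widehat h_1(t)\{1-e^{-\widehat D_n(t)}\}}{\widehat h_3(t)+\widehat h_1(t)} . \tag{2}
$$
Its value when the denominator vanishes is immaterial. If $g(0)=0$, the ratio in (1) is undefined at the origin, and there we use the known value $\widehat F_n(0)=F(0)=0$.

We next specify the smoothness classes. Write $\beta=m+\alpha$, with $m\ge0$ an integer and $0<\alpha\le1$. Let $r$ be a density on $[0,\infty)$, with $r^{(m-1)}$ locally absolutely continuous if $m\ge1$.

- We write $r\in\mathcal W^{\beta,\infty}$ if $|r^{(m)}(x)-r^{(m)}(y)|\le L|x-y|^\alpha$ for some $L$ and all $x,y$.
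- For $\alpha=1$, we write $r\in\mathcal W^{\beta,2}$ if $r^{(m)}$ is locally absolutely continuous with a square-integrable derivative. For $\alpha<1$, the requirement is
$$
\iint\frac{|r^{(m)}(x)-r^{(m)}(y)|^2}{|x-y|^{1+2\alpha}}\,dx\,dy<\infty . \tag{3}
$$

The original paper leaves the kernel and bandwidth unspecified. We make the usual choices.

**(A2)** For $j=1,3$,
$$
\widehat r_j(t)=\frac1{n_jb_j}\sum_{i:\,\mathcal C_i=j}K\Big(\frac{U_i-t}{b_j}\Big),
$$
with $\widehat r_j=0$ if $n_j=0$. The bandwidth $b_j$ depends only on $n$ and $n_j$, and $b_jn^{1/(2\beta+1)}$ lies between two positive constants with probability tending to one. The kernel satisfies $\int K=1$, $\int u^kK(u)\,du=0$ for $1\le k\le m$, and $|K(u)|\le C(1+|u|)^{-\gamma}$ for some $\gamma>\beta+1$. At the boundary point $t=0$, a kernel vanishing on $(-\infty,0)$ is used.

**Theorem 1.** *Assume (A1) and let $\beta>0$. Then*
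$$
\widehat F_n(t)-F(t)=O_p\big(n^{-\beta/(2\beta+1)}\big)
$$

i) *for arbitrary estimators $\widehat r_1,\widehat r_3$, at every $t\in[0,\tau]$ where $\widehat r_j(t)-r_j(t)=O_p(n^{-\beta/(2\beta+1)})$ for $j=1,3$;*

ii) *at every $t\in[0,\tau]$, if (A2) holds and $r_1,r_3\in\mathcal W^{\beta,\infty}$;*

iii) *at almost every $t\in[0,\tau]$, if (A2) holds and $r_1,r_3\in\mathcal W^{\beta,2}$.*

Part i) is the implication established by the original proof, and is proved in Appendix A.3. Parts ii) and iii) follow from the bias and variance calculation in Appendix A.4. The next result shows that the word "almost" cannot be deleted from iii), even if the kernel, the bandwidth or the entire estimator is changed.

**Proposition 1.** *Let $\beta=2$ and $\tau=2$. For every sequence of estimators $\widetilde F_n$ of $F(2)$, there is a fixed model satisfying (A1), with $r_1,r_3\in\mathcal W^{2,2}$, under which $\widetilde F_n-F(2)$ is not $O_p(n^{-2/5})$.*

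The proof is in Appendix A.5.

## 5. Discussion

The two factors in (1) need different assumptions. The first is estimated at rate $n^{1/2}$ with no smoothness of $f$, $g$ or $q$. The second is a ratio of density values, and it alone accounts for the slower rate and for the distinction between the two Sobolev classes. Since inequality (4) below is deterministic, it applies to any density estimators, however they depend on each other and on $\widehat D_n$.

## Appendix A: Proofs

### A.1. Proof of Lemma 1

Let $X=T$ if $Y=1$, and $X=\infty$ otherwise. Then $X\ge T$, the survival function of $X$ is $S$, and $(T,X)$ is independent of $W$. Moreover,
$$
U=\min(X,W),\qquad \{\mathcal C=1\}=\{W\le T\},\qquad \{\mathcal C\ne2\}=\{W\le X\},\qquad \{\mathcal C=2\}=\{X<W\}.
$$
By independence, these four relations give the four formulas, in the same order. ∎

### A.2. Proof of Lemma 2

By (A1) and Lemma 1, $H(t)>0$. Put $\xi_i=1\{\mathcal C_i=2,\ U_i\le t\}$ and $\widetilde D_n=n^{-1}\sum_i\xi_i/H(U_i)$. The terms of this average are independent, lie in $[0,1/H(t)]$, and have mean
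$$
\int_0^t\frac{h_2}{H}=\int_0^t\frac{-S'}{S}=D(t).
$$
Chebyshev's inequality gives $\widetilde D_n-D(t)=O_p(n^{-1/2})$.

Both $H$ and $\widehat H_n$ are nonincreasing, and $\xi_i=0$ unless $U_i\le t$. Subtracting term by term therefore gives
$$
\widehat H_n(t)H(t)\,\big|\widehat D_n(t)-\widetilde D_n\big|\le R_n\equiv\frac1n\sum_{i=1}^n\big|\widehat H_n(U_i)-H(U_i)\big| .
$$
Given $U_i$, the count $n\widehat H_n(U_i)$ is one plus a binomial variable with parameters $n-1$ and $v=H(U_i)$. Hence
$$
E\big[\{\widehat H_n(U_i)-H(U_i)\}^2\mid U_i\big]=\frac{(1-v)^2+(n-1)v(1-v)}{n^2}\le\frac1n .
$$
Thus $ER_n\le n^{-1/2}$. Since $\widehat H_n(t)\to H(t)>0$ in probability, $\widehat D_n(t)-\widetilde D_n=O_p(n^{-1/2})$. ∎

### A.3. Proof of Theorem 1, part i)

By the convention at the origin, we may assume $g(t)>0$. We omit the argument $t$. With $\widehat\rho=\widehat h_1/(\widehat h_1+\widehat h_3)$, equation (2) reads $1-\widehat F_n=e^{-\widehat D_n}\widehat\rho$. Subtracting (1) and using $(1-\rho)h_1=\rho h_3$ gives
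$$
F-\widehat F_n=\rho\,\big(e^{-\widehat D_n}-e^{-D}\big)+e^{-\widehat D_n}\,\frac{(1-\rho)(\widehat h_1-h_1)-\rho(\widehat h_3-h_3)}{\widehat h_1+\widehat h_3}.
$$
As $0\le\rho\le1$ and $D,\widehat D_n\ge0$,
$$
|\widehat F_n-F|\le|\widehat D_n-D|+\frac{\max_{j=1,3}|\widehat h_j-h_j|}{|\widehat h_1+\widehat h_3|}. \tag{4}
$$
The first term is $O_p(n^{-1/2})$ by Lemma 2. Since $\widehat p_j$ is a sample proportion,
$$
\widehat h_j-h_j=\widehat p_j(\widehat r_j-r_j)+r_j(\widehat p_j-p_j)=O_p\big(n^{-\beta/(2\beta+1)}\big).
$$
In particular, the denominator in (4) tends in probability to $gS>0$, and the claim follows. ∎

### A.4. Proof of Theorem 1, parts ii) and iii)

We verify the hypothesis of i). Fix $j\in\{1,3\}$ and let $r=r_j$, extended by zero to the negative half-line. Put $I_b=[t-b,t+b]$ if $t>0$, and $I_b=[0,b]$ if $t=0$. Constants may depend on $r$, $t$ and $K$. Consider the condition
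$$
\int_{I_b}|r^{(m)}(x)-r^{(m)}(t)|\,dx=O(b^{1+\alpha})\qquad(b\to0). \tag{5}
$$
For $r\in\mathcal W^{\beta,\infty}$ it holds at every $t$. For $r\in\mathcal W^{\beta,2}$ it holds at almost every $t$. Indeed, if $\alpha=1$, it holds wherever $r^{(m)}$ is differentiable. If $\alpha<1$, the inner integral in (3) is finite for almost every $y=t$, and the Cauchy–Schwarz inequality gives (5).

Fix $t$ satisfying (5), and let $Q$ be the Taylor polynomial of $r$ at $t$ of order $m$. Then
$$
\int_{I_b}|r-Q|\le Cb^{\beta+1}\qquad\text{for all }b>0. \tag{6}
$$
For small $b$ and $m=0$, this is (5). For small $b$ and $m\ge1$, it follows from (5) and
$$
r(x)-Q(x)=\int_t^x\frac{(x-s)^{m-1}}{(m-1)!}\{r^{(m)}(s)-r^{(m)}(t)\}\,ds .
$$
For $b$ bounded away from zero, it holds because $r$ is integrable and $\deg Q<\beta$.

Let $K_b(x)=b^{-1}K\{(x-t)/b\}$, with $b\le1$. Splitting the integral along the intervals $I_{2^kb}$ and applying (6),
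$$
\int|K_b|\,|r-Q|\le\frac Cb\sum_{k\ge0}2^{-k\gamma}(2^kb)^{\beta+1}=O(b^\beta).
$$
The moment conditions give $\int K_bQ=Q(t)=r(t)$. Therefore
$$
\int K_b\,r-r(t)=O(b^\beta),\qquad
\int K_b^2\,r\le\frac{\|K\|_\infty}{b}\int|K_b|\,(|Q|+|r-Q|)=O(b^{-1}).
$$
Given the categories, the $n_j$ times in category $j$ are independent with density $r$. When $n_j\ge1$ and $b_j\le1$, the conditional mean squared error of $\widehat r_j(t)$ is thus at most $C\{b_j^{2\beta}+(n_jb_j)^{-1}\}$. By (A2) and $n_j/n\to p_j>0$, this is at most $C'n^{-2\beta/(2\beta+1)}$ with probability tending to one. Markov's inequality gives the hypothesis of i). ∎

### A.5. Proof of Proposition 1

Let $\mathbb B$ be the Banach space of continuously differentiable functions $u$ on $\mathbb R$ that vanish outside $[1,3]$ and have an absolutely continuous derivative, with norm $\|u\|=\|u''\|_2<\infty$. By the Cauchy–Schwarz inequality, $|u'|\le\sqrt2\|u\|$ and $|u|\le3\|u\|$. For $u$ in the open ball $\mathcal O=\{\|u\|<0.01\}$, define a model on $x\ge0$ by
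$$
F_u(x)=1-e^{-x}+u(x),\qquad q_u(x)=\frac{e^{-x}}{2F_u'(x)},\qquad g(x)=\tfrac12x^2e^{-x}.
$$
Since $F_u'(x)>e^{-x}/2$, the function $F_u$ is a distribution function and $0<q_u<1$. By Lemma 1, $h_2$ does not depend on $u$, while
$$
h_1(x)=g(x)\{e^{-x}-u(x)\},\qquad h_3(x)=g(x)\{\tfrac12(1-e^{-x})+u(x)\}.
$$
Both are bounded away from zero on $[1,3]$. Assumption (A1) holds, and $r_1,r_3\in\mathcal W^{2,2}$. Let $P_u^n$ be the law of the sample.

Suppose that $\widetilde F_n-F_u(2)=O_p(n^{-2/5})$ for every $u\in\mathcal O$. Then $\mathcal O$ is the union, over positive integers $M$, of the sets
$$
E_M=\Big\{u\in\mathcal O:\ P_u^n\big(|\widetilde F_n-F_u(2)|>Mn^{-2/5}\big)\le\tfrac14\ \text{ for all }n\ge M\Big\}.
$$
Both $F_u(2)$ and the density of $P_u^n$ at each sample point are continuous in $u$, so each $E_M$ is closed in $\mathcal O$ by Fatou's lemma. By Baire's theorem, some $E_M$ contains a closed ball, with center $u$ and radius $\varepsilon>0$, say.

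Choose a smooth $\phi$ supported in $[-1,1]$, with $\phi(0)>0$ and $\|\phi''\|_2=1$. Put
$$
b=n^{-0.26},\qquad v_n(x)=\varepsilon b^{3/2}\phi\{(x-2)/b\}.
$$
Then $\|v_n\|=\varepsilon$, so $u$ and $u+v_n$ both belong to $E_M$. With $h_1,h_3$ computed at $u$, the chi-square divergence of $P^1_{u+v_n}$ from $P^1_u$ is
$$
\chi_n^2=\int g^2v_n^2\Big(\frac1{h_1}+\frac1{h_3}\Big)=O(b^4)=o(n^{-1}).
$$
By the Cauchy–Schwarz inequality and independence,
$$
\|P_{u+v_n}^n-P_u^n\|_1^2\le(1+\chi_n^2)^n-1\to0. \tag{7}
$$
However, $F_{u+v_n}(2)-F_u(2)=\varepsilon\phi(0)n^{-0.39}$ exceeds $2Mn^{-2/5}$ for large $n$. The event $\{|\widetilde F_n-F_u(2)|\le Mn^{-2/5}\}$ then has probability at least $3/4$ under $P_u^n$ and at most $1/4$ under $P_{u+v_n}^n$. This contradicts (7). ∎
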